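# A short proof of the Tracy–Widom limit for the largest principal component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $l_1$ be the largest eigenvalue of $X'X$, where $X$ is an $n\times p$ matrix of independent real standard Gaussian variables. Johnstone proved that $l_1$, centered and scaled, converges in distribution to the Tracy–Widom law of order 1 when $n/p\to\gamma\ge1$. We give a short proof, which requires only that $\min(n,p)\to\infty$.

Following Forrester and Rains, we work with the square of the distribution function, which is the Fredholm determinant of a scalar kernel. We write this kernel in closed form in terms of two Laguerre functions, by one formula for even and odd $p$. The limit then follows from dominated convergence on a circle. No Pfaffians, matrix kernels, turning point theory or random operators are used.

**Key Words and Phrases.** Largest eigenvalue, Wishart distribution, Laguerre ensemble, superposition, Fredholm determinant, Tracy–Widom distribution.

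## 1 Introduction

To decide whether a leading principal component reflects more than noise, one needs its distribution when there is only noise. For Gaussian data with many variables, the standard approximation is the Tracy–Widom limit of Johnstone (2000, 2001). The result is easy to state and to use, but its proofs call on a good deal of machinery. This paper gives a proof based on linear algebra and calculus.

*Basic notation.* Throughout, $X$ is an $n\times p$ matrix with i.i.d. real $N(0,1)$ entries, and $l_1\ge\dots\ge l_p$ are the eigenvalues of the white Wishart matrix $X'X$. We write $(f,g)=\int fg$. For a kernel $K$ on $(t,\infty)$, the Fredholm determinant is the series

$$
\det(I-K)_{(t,\infty)}=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(t,\infty)^k}\det_{1\le i,j\le k}[K(x_i,x_j)]\,dx. \tag{1.1}
$$

### 1.1 Earlier work

Johnstone's argument begins with the $2\times2$ matrix kernel of Tracy and Widom (1998) and Widom (1999). Operator manipulations from Tracy and Widom (1996) reduce its determinant to that of the complex case, times a rank two correction. The Laguerre asymptotics come from the Liouville–Green method with error bounds. A separate saddlepoint calculation, made for even dimension, evaluates one remaining constant. Within this framework El Karoui (2003) allowed $n/p\to0$ or $\infty$, and Ma (2012) obtained a rate of convergence.

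Ramírez, Rider and Virág (2011) gave a quite different proof, valid for any ratio of dimensions. They pass to a bidiagonal model, prove a functional central limit theorem for its entries, construct a random Schrödinger operator, and establish convergence of the spectra. Their limit is described by the lowest eigenvalue of that operator. Its Painlevé form is then obtained from the Tracy–Widom analysis of the Gaussian orthogonal ensemble.

The work closest to ours concerns *superposition*. Forrester and Rains (2001) showed that alternate points in the union of two independent orthogonal ensembles have determinantal correlations. Forrester (2000), crediting an observation of Baik and Rains, used this to rederive the Painlevé formula for $F_1$. His kernel is a unitary kernel plus a rank one term, the latter given by an infinite series of orthogonal polynomials. He finds its limit at the Gaussian soft edge and the Laguerre hard edge by treating the series as a Riemann sum. Forrester (2007) considers the Laguerre soft edge for one special value of the parameter. The statistical problem requires the soft edge with a parameter $n-p$ that may grow with $p$.

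### 1.2 Main result

The centering and scaling constants are

$$
\mu_{np}=(\sqrt{n-1}+\sqrt p)^2,\qquad 
\sigma_{np}=(\sqrt{n-1}+\sqrt p)\Big(\frac1{\sqrt{n-1}}+\frac1{\sqrt p}\Big)^{1/3}.
$$

Let $q$ solve the Painlevé II equation $q''(x)=xq(x)+2q^3(x)$, with $q(x)\sim\mathrm{Ai}(x)$ as $x\to+\infty$, and put

$$
F_1(s)=\exp\Big\{-\tfrac12\int_s^\infty \big[q(x)+(x-s)q^2(x)\big]\,dx\Big\}.
$$

**Theorem 1.1.** *Let $X$ have i.i.d. real $N(0,1)$ entries. If $\min(n,p)\to\infty$, then for every real $s$,*

$$
P\{l_1\le\mu_{np}+\sigma_{np}s\}\to F_1(s).
$$

This contains Johnstone's Theorem 1.1, in which $n/p\to\gamma\ge1$.

### 1.3 Remarks on proof and outline of paper

The idea of squaring the distribution function is taken from the superposition literature. Our contribution is to make the two steps after it short.

a) *The kernel.* On the scale $x=\log l$, the Laguerre functions satisfy a two-term differentiation formula. This gives the rank one term in closed form, and two integrations by parts verify it. Its only nontrivial constant is $E\chi_n\,E\chi_p$, whatever the parity of $p$.

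b) *The asymptotics.* Each of the two Laguerre functions needed is an average over a circle. For a suitable radius, the inequality $\log(1+t)\le t$ bounds the integrand on the whole circle. One estimate then gives both the Airy limit and the tail bound, uniformly in $n/p$.

Several ingredients have precedents. The skew-symmetric differentiation formula underlies Adler et al. (2000). The integral form (2.9) follows the pattern of Tracy and Widom (1996) and Johnstone (2000). Contour integrals near a double critical point are used for complex matrices by Johansson (2000) and Baik et al. (2005).

Two results of random matrix theory are quoted without proof. One is the classical eigenvalue density (2.1). The other is the Painlevé evaluation (5.1) of the Airy determinant, which concerns the Airy function alone and is also quoted in Johnstone's proof. No limit theorem for any matrix ensemble is assumed.

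Section 2 derives the exact formula. Section 3 deduces Theorem 1.1 from the Laguerre asymptotics, which are proved in Section 4. The Appendix reproves the known identity between the limiting determinant and $F_1^2$.

### 1.4 Discussion

The exact formula is built from Laguerre functions suited to an $(n-1)\times(p-1)$ matrix. This suggests why reducing the dimensions slightly is natural in the centering constant.

The argument is aimed at the limit law of $l_1$ only. We do not recover Ma's rate of convergence, nor the results of Ramírez, Rider and Virág on several eigenvalues and general $\beta$.

## 2 Determinant formulas

Transposing $X$ does not change $l_1$, so assume $n\ge p\ge2$, and set

$$
N=p-1,\qquad M=n-1,\qquad \alpha=M-N\ge0 .
$$

The ordered eigenvalues have density proportional to

$$
\prod_{j<k}(l_j-l_k)\prod_{j=1}^p l_j^{(\alpha-1)/2}e^{-l_j/2}; \tag{2.1}
$$

see Muirhead (1982, Sec. 3.2).

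*Laguerre functions.* With $\lambda=e^x$, and $L_k^\alpha$ as in Szegö (1967, Sec. 5.1), define

$$
u_k(x)=(-1)^k\sqrt{\frac{k!}{(k+\alpha)!}}\;\lambda^{(\alpha+1)/2}e^{-\lambda/2}L_k^\alpha(\lambda),\qquad U_k(x)=\int_{-\infty}^xu_k .
$$

The $u_k$ are orthonormal in $L^2(\mathbb R,dx)$ and decay at least exponentially at $\pm\infty$. Each is $\lambda^{(\alpha+1)/2}e^{-\lambda/2}$ times a polynomial in $\lambda$ of degree $k$, with leading coefficient $[k!(k+\alpha)!]^{-1/2}$.

Differentiation in $x$ raises this degree by one and multiplies the leading coefficient by $-\frac12$. It is also skew-symmetric: $(u_j',u_k)=-(u_j,u_k')$. Together these facts give

$$
u_k'=a_ku_{k-1}-a_{k+1}u_{k+1},\qquad a_k=\tfrac12\sqrt{k(k+\alpha)}, \tag{2.2}
$$

where the first term is absent for $k=0$.

By (2.1) and the Vandermonde identity, the logarithms of the eigenvalues, listed in increasing order, have density proportional to

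$$
\Delta(x_1,\dots,x_p)=\det_{1\le j,k\le p}[u_{j-1}(x_k)].
$$

*Squaring.* Write $F(t)=P\{\log l_1\le t\}$. The first lemma is the superposition argument of Gunson (1962) and Forrester and Rains (2001, Lemma 4.1).

**Lemma 2.1.** *There is a constant $C$, not depending on $t$, such that*

$$
F(t)^2=C\det_{0\le j,k\le N}\Big[\int_{-\infty}^tU_ju_k\Big].
$$

*Proof.* Multiply two copies of the integral for $F(t)$ and sort the $2p$ variables. This shows that $F(t)^2$ is proportional to

$$
\int_{z_1<\dots<z_{2p}\le t}\ \sum_{|J|=p}\Delta(z_J)\,\Delta(z_{J^c})\,dz, \tag{2.3}
$$

where $J$ runs over subsets of $\{1,\dots,2p\}$.

Consider the $2p\times2p$ matrix with upper half $[u_{j-1}(z_k)]$ and lower half $[(-1)^ku_{j-1}(z_k)]$. Laplace expansion along the upper half shows that its determinant is the sum in (2.3), up to a sign depending only on $p$. Now replace the two halves by their difference and their sum. The difference vanishes in the even columns and the sum in the odd ones. Hence the sum in (2.3) is a constant multiple of

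$$
\Delta(z_1,z_3,\dots,z_{2p-1})\,\Delta(z_2,z_4,\dots,z_{2p}).
$$

Put $y_k=z_{2k}$ and $y_0=-\infty$, and integrate each $z_{2k-1}$ over $(y_{k-1},y_k)$. The first factor becomes $\det[U_{j-1}(y_k)-U_{j-1}(y_{k-1})]$, which equals $\det[U_{j-1}(y_k)]$ by column operations. To finish, apply Andréief's identity

$$
\int_{y_1<\dots<y_p\le t}\det[f_j(y_k)]\det[g_j(y_k)]\,dy=\det\Big[\int_{-\infty}^tf_jg_k\Big].\qquad\square
$$

*The rank one term.* Let $c_k=E\chi_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$. Then $c_kc_{k+1}=k$, and $c_k\le\sqrt k$ by Jensen's inequality, so that

$$
\sqrt{k-1}\le c_k\le\sqrt k. \tag{2.4}
$$

Put $b_k=(c_{k+1}c_{k+\alpha+1})^{1/2}$, which satisfies $b_{k-1}b_k=2a_k$. Abbreviate $a=a_N$ and $b=b_N$, so that $2a=\sqrt{MN}$ and $b^2=c_nc_p$. Define

$$
v=a\,U_{N-1}+\tfrac12b^2\,U_N .
$$

We claim that

$$
v(+\infty)=b. \tag{2.5}
$$

Let $m_k=\int u_k$. Integrating (2.2) gives $m_1=0$, and $b_{k+1}m_{k+1}=b_{k-1}m_{k-1}$ for $k\ge1$. A gamma integral and the duplication formula give

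$$
m_0^2=\frac{2^{\alpha+1}\Gamma(\frac{\alpha+1}2)^2}{\alpha!}=\frac{2\sqrt\pi\,\Gamma(\frac{\alpha+1}2)}{\Gamma(\frac\alpha2+1)}=\frac4{b_0^2}.
$$

Thus $b_km_k$ is $2$ for even $k$ and $0$ for odd $k$. Therefore $v(+\infty)=\frac12b\,(b_{N-1}m_{N-1}+b_Nm_N)=b$, as claimed.

**Proposition 2.2.** *For $n\ge p\ge2$ and all real $t$, we have $F(t)^2=\det(I-K)_{(t,\infty)}$, where*

$$
K(x,y)=\sum_{k=0}^{N-1}u_k(x)u_k(y)+v(x)u_N(y). \tag{2.6}
$$

*Proof.* Let $V=\mathrm{span}\{u_0,\dots,u_N\}$. Put $v_j=u_j$ for $j<N$, and $v_N=v$. The derivatives $v_0',\dots,v_N'$ all lie in $V$. The first $N$ of them have distinct degrees and integral zero, while the last has integral $b\neq0$. So they form a basis of $V$.

The function $v-u_N$ is orthogonal to every member of this basis. Indeed, for $k<N$, integration by parts and (2.2) give

$$
(v-u_N,u_k')=-(v'-u_N',u_k)=-\big(\tfrac12b^2u_N+a_{N+1}u_{N+1},\,u_k\big)=0,
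$$

while (2.5) gives

$$
(v-u_N,v')=\tfrac12v(+\infty)^2-\tfrac12b^2=0.
$$

Hence $v-u_N$ is orthogonal to $V$, and so

$$
(v_j,u_k)=\delta_{jk},\qquad 0\le j,k\le N. \tag{2.7}
$$

The $v_j$ vanish at $-\infty$ and their derivatives form a basis of $V$. They therefore arise from $U_0,\dots,U_N$ by an invertible linear map, and may replace the $U_j$ in Lemma 2.1 at the cost of changing $C$. Letting $t\to\infty$ and using (2.7) shows that the new constant is 1. Thus

$$
F(t)^2=\det_{0\le j,k\le N}\Big[\delta_{jk}-\int_t^\infty v_ju_k\Big],
$$

and this is the Fredholm determinant of the finite rank kernel $\sum_jv_j(x)u_j(y)=K(x,y)$. $\square$

*Reduction to two functions.* Write $\phi=u_N$ and $\psi=u_{N-1}$, and let $S(x,y)$ denote the sum in (2.6). By (2.2), its derivative along the diagonal direction telescopes:

$$
(\partial_x+\partial_y)S(x,y)=-a\,[\phi(x)\psi(y)+\psi(x)\phi(y)]. \tag{2.8}
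$$

Since $S(x+z,y+z)\to0$ as $z\to\infty$, we may integrate (2.8). Using (2.5) for the rank one term, we obtain

$$
\begin{aligned}
K(x,y)={}&a\int_0^\infty[\phi(x+z)\psi(y+z)+\psi(x+z)\phi(y+z)]\,dz\\
&+\Big[b-\int_x^\infty\big(a\psi+\tfrac12b^2\phi\big)\Big]\phi(y).
\end{aligned} \tag{2.9}
$$

## 3 The scaling limit

In this section we prove Theorem 1.1. All limits are taken as $N\to\infty$, with $M\ge N$ varying arbitrarily. Put

$$
\mu=(\sqrt M+\sqrt N)^2,\qquad \sigma=\sqrt\mu\,\Big(\frac1{\sqrt M}+\frac1{\sqrt N}\Big)^{1/3},\qquad h=\frac\sigma\mu,
$$

and note that $h\to0$. With $\tau(s)=\log\mu+hs$, define

$$
\phi_\tau(s)=\sqrt{2a}\,h\,\phi(\tau(s)),\qquad \psi_\tau(s)=\sqrt{2a}\,h\,\psi(\tau(s)).
$$

*Laguerre asymptotics.* Section 4 shows that for each real $s$,

$$
\phi_\tau(s),\ \psi_\tau(s)\to\mathrm{Ai}(s), \tag{3.1}
$$

and that for each $s_0$ there is a constant $C$ such that, for all large $N$,

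$$
|\phi_\tau(s)|,\ |\psi_\tau(s)|\le Ce^{-s/2},\qquad s\ge s_0. \tag{3.2}
$$

*Convergence of determinants.* Let $K_\tau(x,y)=hK(\tau(x),\tau(y))$ and $\beta=b/\sqrt{2a}$. By (2.4), $\beta^2=c_nc_p/\sqrt{MN}\to1$. After rescaling, (2.9) reads

$$
\begin{aligned}
K_\tau(x,y)={}&\tfrac12\int_0^\infty[\phi_\tau(x+z)\psi_\tau(y+z)+\psi_\tau(x+z)\phi_\tau(y+z)]\,dz\\
&+\Big[\beta-\tfrac12\int_x^\infty(\psi_\tau+\beta^2\phi_\tau)\Big]\phi_\tau(y).
\end{aligned}
$$

By (3.1), (3.2) and dominated convergence, $K_\tau$ tends pointwise to

$$
\bar K(x,y)=\int_0^\infty\mathrm{Ai}(x+z)\mathrm{Ai}(y+z)\,dz+\Big[1-\int_x^\infty\mathrm{Ai}\Big]\mathrm{Ai}(y). \tag{3.3}
$$

Moreover, for fixed $s$ and large $N$, we have $|K_\tau(x,y)|\le Ce^{-y/2}$ for $x,y\ge s$. Hadamard's inequality then bounds the $k\times k$ determinant in (1.1) by $k^{k/2}C^k\prod_je^{-x_j/2}$. This is integrable on $(s,\infty)^k$, and the integrals divided by $k!$ are summable. So we may pass to the limit in (1.1), and Proposition 2.2 gives

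$$
P\{l_1\le\mu e^{hs}\}^2=\det(I-K_\tau)_{(s,\infty)}\to\det(I-\bar K)_{(s,\infty)}=F_1(s)^2. \tag{3.4}
$$

The last equality is proved in Appendix A1.

*Centering and scaling.* The constants $\mu$ and $\sigma$ are symmetric in $n$ and $p$. Hence (3.4) holds for either order of the dimensions, with $N=\min(n,p)-1$. Clearly $\sigma_{np}/\sigma\to1$. Also

$$
0\le\sqrt{\mu_{np}}-\sqrt\mu\le N^{-1/2},\qquad \sigma\ge\sqrt\mu\,N^{-1/6},
$$

so that $(\mu_{np}-\mu)/\sigma=O(N^{-1/3})$. Since $h\to0$, it follows that

$$
\mu e^{hs}=\mu_{np}+\sigma_{np}(s+o(1)).
$$

Distribution functions are monotone and $F_1$ is continuous, so (3.4) yields Theorem 1.1. $\square$

## 4 Laguerre polynomial asymptotics

It remains to prove (3.1) and (3.2). Put $r=\sqrt{N/\mu}\in(0,\frac12]$ and $\epsilon=1/(r\sigma)$. The definitions give

$$
N=\mu r^2,\qquad M=\mu(1-r)^2,\qquad \alpha=\mu(1-2r),\qquad \sigma^3=\frac{\mu}{r(1-r)},
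$$

and hence

$$
N\epsilon^3=1-r,\qquad \mu h^2=\frac{\epsilon}{1-r}. \tag{4.1}
$$

In particular $\epsilon\to0$ and $\mu h^2\to0$, whatever the behavior of $M/N$.

*An average over a circle.* The explicit sum $L_N^\alpha(\lambda)=\sum_j\binom{M}{N-j}(-\lambda)^j/j!$ shows that $(-1)^NL_N^\alpha(\lambda)$ is the coefficient of $w^N$ in $(1-w)^Me^{\lambda w}$. Therefore $\phi(\log\lambda)$ is $\sqrt{N!/M!}$ times the average of

$$
G(\lambda,w)=\lambda^{(\alpha+1)/2}e^{\lambda(w-1/2)}(1-w)^Mw^{-N}
$$

over any circle centered at $w=0$. We use the circle

$$
w=re^{-\epsilon z},\qquad z=1+iy,\qquad |y|\le\pi/\epsilon,
$$

and write $\zeta=\sigma(r-w)=(1-e^{-\epsilon z})/\epsilon$. Factoring out $G(\mu,r)$ gives

$$
\phi_\tau(s)=\frac{d_N}{2\pi}\int_{-\pi/\epsilon}^{\pi/\epsilon}e^{\Phi(z)+\Psi(s,z)}\,dy, \tag{4.2}
$$

where $d_N=(MN)^{1/4}h\epsilon\sqrt{N!/M!}\;G(\mu,r)$ and

$$
\begin{aligned}
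\Phi(z)&=\log\frac{G(\mu,w)}{G(\mu,r)}=M\log\frac{1-w}{1-r}+\mu(w-r)+N\epsilon z,\\
\Psi(s,z)&=\log\frac{G(\mu e^{hs},w)}{G(\mu,w)}=\tfrac12hs-s\zeta-\mu(e^{hs}-1-hs)(\tfrac12-w).
\end{aligned}
$$

The last expression uses $\frac12\alpha h=\sigma(\frac12-r)$.

*Pointwise limits.* We have $G(\mu,r)=\sqrt\mu\,(M/e)^{M/2}(N/e)^{-N/2}$, so Stirling's formula gives

$$
d_N\sim\sqrt{N\mu}\,h\epsilon=r\sigma\epsilon=1.
$$

Next, $\Phi(0)=0$, and by (4.1),

$$
\Phi'(z)=\epsilon\Big[\frac{Mw}{1-w}-\mu w+N\Big]=\frac{\epsilon\mu(r-w)^2}{1-w}=\frac{1-r}{1-w}\,\zeta^2 .
$$

Uniformly for bounded $z$ with $\mathrm{Re}\,z\ge0$, we have $\zeta\to z$ and $(1-r)/(1-w)\to1$. Hence $\Phi(z)\to z^3/3$. Since $h\to0$ and $\mu h^2\to0$, we also have $\Psi(s,z)\to-sz$.

*A bound on the whole circle.* Let $\rho=re^{-\epsilon}$ be the radius, and put $\delta=1-\cos\epsilon y$. Then $\mathrm{Re}\,w=\rho-\rho\delta$ and $|1-w|^2=(1-\rho)^2+2\rho\delta$. Using $\log(1+t)\le t$,

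$$
\begin{aligned}
\mathrm{Re}\,\Phi(1+iy)-\Phi(1)&=\frac M2\log\Big(1+\frac{2\rho\delta}{(1-\rho)^2}\Big)-\mu\rho\delta\\
&\le-\mu\rho\delta\Big[1-\Big(\frac{1-r}{1-\rho}\Big)^2\Big]\le-\mu\rho(r-\rho)\,\delta .
\end{aligned}
$$

Here $\mu\rho(r-\rho)\sim N\epsilon$ and $\delta\ge2\epsilon^2y^2/\pi^2$. Also $N\epsilon^3\ge\frac12$ and $\Phi(1)\to\frac13$. So for large $N$,

$$
\mathrm{Re}\,\Phi(1+iy)\le1-y^2/20,\qquad |y|\le\pi/\epsilon. \tag{4.3}
$$

Turning to $\Psi$, note that $e^{hs}\ge1+hs$ and $|w|\le\frac12$. These give $\mathrm{Re}\,\Psi\le-s(\mathrm{Re}\,\zeta-\frac12h)$. Now $|\zeta|\le|z|$, and $\mathrm{Re}\,\zeta\ge(1-e^{-\epsilon})/\epsilon\to1$. Thus for large $N$ the factor $\mathrm{Re}\,\zeta-\frac12h$ lies between $\frac12$ and $|z|$. Treating positive and negative $s$ separately, we find

$$
\mathrm{Re}\,\Psi(s,z)\le-s/2+|s_0|(1+|y|),\qquad s\ge s_0. \tag{4.4}
$$

*Conclusion.* By (4.3) and (4.4), the integrand in (4.2) is at most $Ce^{-s/2}e^{|s_0||y|-y^2/20}$ in modulus. Integrating this bound gives (3.2) for $\phi_\tau$. Dominated convergence gives

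$$
\phi_\tau(s)\to\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{z^3/3-sz}\,dz=\mathrm{Ai}(s),
$$

which is (3.1) for $\phi_\tau$.

For $\psi=u_{N-1}$, replace $(M,N)$ by $(M-1,N-1)$ in $\sqrt{N!/M!}\,G(\lambda,w)$, keeping the same circle and the same scaling. This multiplies the integrand in (4.2) by

$$
\sqrt{\frac MN}\,\frac w{1-w}=e^{-\epsilon z}\,\frac{1-r}{1-w}.
$$

The factor has modulus at most 1 and tends to 1 for each $y$. So (3.1) and (3.2) hold for $\psi_\tau$ as well. $\square$

## 5 Appendix

*A1. Evaluation of the limiting determinant.* The identity $\det(I-\bar K)_{(s,\infty)}=F_1(s)^2$ is in Forrester (2000, eqs. (3.2) and (3.5)). For completeness we give a proof, adapted from the calculation of Ferrari and Spohn (2005).

Shift $(s,\infty)$ to $(0,\infty)$. Let $A(x)=\mathrm{Ai}(s+x)$, and let $B$ be the operator with kernel $A(x+y)$, so that $B^2$ has the Airy kernel. Tracy and Widom (1994, Secs. I and IV.B) proved that

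$$
\det(I-B^2)=F_2(s):=\exp\Big\{-\int_s^\infty(x-s)q^2(x)\,dx\Big\},\qquad q(s)=[(I-B^2)^{-1}A](0). \tag{5.1}
$$

We let $B$ act on bounded continuous functions on $[0,\infty)$. It is differentiable in $s$ in operator norm, and its norm tends to 0 as $s\to\infty$. All kernels below are continuous and bounded by $Ce^{-y}$, so the classical Fredholm theory applies. Since $F_2(s)\ne0$, the operator $I-B^2$ is invertible, and hence so are $I\pm B$.

Put $g=(I+B)^{-1}1$, and write $f\otimes A$ for the kernel $f(x)A(y)$. By (3.3), $\bar K=B^2+(1-B1)\otimes A$, and $1-B1=(I-B^2)g$. Therefore $I-\bar K=(I-B^2)(I-g\otimes A)$, and

$$
\det(I-\bar K)=F_2(s)\,[1-(Bg)(0)]=F_2(s)\,g(0).
$$

It remains to find $g(0)$. Denote derivatives in $x$ by a prime and derivatives in $s$ by a dot. The function $g=1-Bg$ has a bounded continuous derivative, and integration by parts gives

$$
\dot Bg=(Bg)'=-g(0)A-Bg'.
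$$

Differentiating $g+Bg=1$ in $x$ and in $s$ now yields

$$
(I-B)g'=g(0)A,\qquad (I+B)\dot g=g'.
$$

Hence $\dot g=g(0)(I-B^2)^{-1}A$. At $x=0$, by (5.1), this says that $\dot g(0)=q(s)g(0)$. Since $g(0)\to1$ as $s\to\infty$, we get $g(0)=\exp\{-\int_s^\infty q\}$. Thus

$$
\det(I-\bar K)=F_2(s)\exp\Big\{-\int_s^\infty q\Big\}=F_1(s)^2.\qquad\square
$$
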